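# On the Price of Confidence for Coresets in Regularized Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The size at which a uniform sample becomes an $\epsilon$-coreset for regularized logistic regression or SVM, with probability $1-\delta$, contains the term $(n/\lambda)\epsilon^{-2}\ln(1/\delta)$. The size of the smallest coreset does not depend on $\delta$, so we ask whether an algorithm that inspects the data can avoid this term. We show that running time $2^T$ divides the term by roughly $T$ or $\sqrt T$, depending on the loss and the regularizer. This upper bound is unconditional, and comes from validating a uniform sample on a list of hypotheses. We prove a nearly matching lower bound for all randomized algorithms, assuming that random SAT formulas have no short nondeterministic refutations. Under this assumption, uniform sampling has nearly the best joint dependence on $n/\lambda$, $\epsilon$ and $\delta$ that polynomial time allows.

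## 1 Introduction

An instance of regularized loss minimization has points $x_1,\dots,x_n\in\mathbb R^d$, labels $y_i\in\{-1,1\}$, and the objective
$$F(\beta)=\sum_{i=1}^n\ell(-y_i\beta\cdot x_i)+\lambda\, r(R\beta),\qquad R=\max_i\|x_i\|_2 .$$
We take the loss to be $\ell(z)=\ln(1+e^z)$ (logistic regression) or $\ell(z)=\max(0,1+z)$ (SVM). The regularizer $r$ is $\|\cdot\|_1$, $\|\cdot\|_2$ or $\|\cdot\|_2^2$. We assume $1\le\lambda\le n$ and write $k=n/\lambda$. An $\epsilon$-coreset is a weighted subset of the points that preserves every value $F(\beta)$ up to a factor $1\pm\epsilon$.

Curtin, Im, Moseley, Pruhs and Samadian [1] proved that a uniform sample of size
$$O\Big(\frac{k}{\epsilon^2}\Big(d\log 2k+\log\frac1\delta\Big)\Big)\tag{1}$$
is an $\epsilon$-coreset with probability $1-\delta$. Later work has concentrated on the first term of (1). We study the second, which we call the *confidence term*.

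Setting $\delta=1/2$ in (1) shows that coresets exist without the confidence term. Hence no information-theoretic argument can force it on an algorithm that sees the whole input. An algorithm that could recognize coresets would just resample until it found one. Recognition involves all hypotheses $\beta$, but one can certainly check some of them. So how much of the confidence term can be removed by computation?

**Our Results:** The answer is governed by the following exponent $\theta$.

| $\theta$ | $\lVert\cdot\rVert_1$ | $\lVert\cdot\rVert_2$ | $\lVert\cdot\rVert_2^2$ |
|---|---|---|---|
| logistic regression | $1$ | $1/2$ | $1$ |
| SVM | $1$ | $1/2$ | $1/2$ |

With running time $2^T$, the confidence term becomes
$$q^*=\frac{k\ln(1/\delta)}{\epsilon^2\,T^{\theta}} .\tag{2}$$

In Section 3 we give an algorithm whose coresets have size $q_0+\tilde O(q^*)$. Here $q_0$ is the size at which a uniform sample has small expected error, and it does not depend on $\delta$. The algorithm draws uniform samples until one is accurate on a precomputed list of hypotheses. An accepted sample can still be bad, but we show that this is far less likely than it is for an unchecked sample.

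In Section 4 we show that (2) is nearly optimal in all four of its parameters at once, as long as $T$ is somewhat below $\min\{d,k^{1/\theta}\}$ and $q^*\le n$. We give an unconditional reduction that turns any substantially better randomized algorithm into a nondeterministic refutation of random SAT. The lower bound assumes that such refutations do not exist. It loses a polylogarithmic factor and an arbitrarily small power of $T\ln(1/\delta)/\epsilon^2$. It also applies to arbitrary summaries, measured in bits.

For example, take $\lambda=\sqrt n$, $d=n^{0.01}$, $\delta=\exp(-n^{1/4})$ and a small constant $\epsilon$. Coresets of size $\tilde O(n^{0.51})$ exist. Under the assumption, every polynomial-time algorithm needs $n^{3/4-o(1)}$ points, which is what uniform sampling uses.

Some assumption is unavoidable. For SVM with the 1-norm the objective is piecewise linear, so a bad sample has a short witness, and $\mathrm P=\mathrm{NP}$ would remove the confidence term. Some restriction on $T$ is also unavoidable, as our algorithm removes the term once $T^\theta\ge\tilde\Omega(k/\epsilon^2)$. We do not settle the range $k<T^\theta<k/\epsilon^2$, and we do not study whether $q_0$ is optimal.

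**Related Work:** Curtin et al. proved that coresets can require about $k^{1/5}$ points, and Mai, Musco and Rao [2] raised this to $\tilde\Omega(k)$. Alishahi and Phillips [3] gave sampling bounds that do not depend on $d$. The best such bounds are due to Alishahi, Munteanu, Omlor and Phillips [4]. In our notation they show that $\tilde O(k^{1/\theta}\epsilon^{-2}\ln(1/\delta))$ uniform samples suffice, with sampling lower bounds that match in $k$ and $\epsilon$. All of these upper bounds are at least $k\epsilon^{-2}\ln(1/\delta)$, and none of the lower bounds grows with $1/\delta$. Jayram and Woodruff [5] proved lower bounds with a factor $\log(1/\delta)$ for sketching and streaming problems, where the cause is restricted access to the input.

Work on range avoidance [6, 7, 8] shows, under assumptions about nondeterministic computation, that a search problem solved by a random guess can be hard for deterministic algorithms. That work suggested our choice of assumption. Our lower bound concerns randomized algorithms and tracks their error probability. The idea of turning a compression algorithm into a proof system by bounding the information in its output appears in Drucker [9]. Encoding random SAT clauses as training examples follows Daniely and Shalev-Shwartz [10], and isolating groups of points with a few extra coordinates follows [2]. Our list of hypotheses uses the perceptron covering argument of Zhang [11].

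## 2 Preliminaries

Let $f_i(\beta)=\ell(-y_i\beta\cdot x_i)+\lambda r(R\beta)/n$. For a set $C\subseteq[n]$ with weights $u_i\ge0$, let
$$H(\beta)=\frac{|F(\beta)-\sum_{i\in C}u_if_i(\beta)|}{F(\beta)} .$$
The weighted set is an *$\epsilon$-coreset* if $H(\beta)\le\epsilon$ for all $\beta$. A uniform sample of size $q$ consists of $q$ independent uniform indices, each of weight $n/q$. Throughout, $L=\ln(1/\delta)$.

In this section and the next we replace $x_i$ by $-y_ix_i/R$ and $\beta$ by $R\beta$. Then $\|x_i\|_2\le1$, and point $i$ has loss $\ell_i(\beta)=\ell(\beta\cdot x_i)$. We write $E$ for the average over all points and $\hat E$ for the average over the sample. Put
$$f(\beta)=F(\beta)/n=E\,\ell_i(\beta)+r(\beta)/k .$$
For a uniform sample, $H(\beta)=|\hat E\ell_i(\beta)-E\ell_i(\beta)|/f(\beta)$. Let $\|\cdot\|$ be the norm that appears in $r$, and let $B(\beta)$ be the least power of two that is at least $\max(1,\|\beta\|)$.

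**Observation 1.** *With $B=B(\beta)$, we have $f(\beta)\ge B/(4k)$. If $r=\|\cdot\|_2^2$, then $f(\beta)\ge B^2/(4k)$.*

*Proof.* If $\|\beta\|>1/2$, then $\|\beta\|\ge B/2$ and the regularizer gives both claims. Otherwise $B=1$, and every loss is at least $\ell(-1/2)>1/4$. ∎

Let $q_0$ be the least size at which a uniform sample has $\mathbb E\sup_\beta H(\beta)\le\epsilon/32$. Larger samples satisfy the same inequality, because a sample mean is the average of its leave-one-out means. Since $\ell_i(\beta)\le2B(\beta)$, Observation 1 gives $H\le8k$. Applying [1] and [4] with accuracy $\epsilon/64$ and failure probability $\epsilon/(512k)$ therefore gives
$$q_0=\tilde O\big(\min\{kd,\;k^{1/\theta}\}/\epsilon^2\big).$$

The upper bound uses Talagrand's inequality in the following form.

**Theorem 2 ([12, 13]).** *There is an absolute constant $c_0$ with the following property. Let $\mathcal H$ be a family of functions on $[n]$ with $|h|\le b$ and $Eh^2\le\sigma^2$. For a uniform sample of size $q$, let $Z=\sup_{h\in\mathcal H}|\hat Eh-Eh|$. Then for every $x>0$, with probability at least $1-e^{-x}$,*
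$$Z\le2\,\mathbb EZ+c_0\big(\sigma\sqrt{x/q}+bx/q\big).$$

A random $t$-SAT formula on $N$ variables has independent clauses, each uniform among the $2^t\binom Nt$ possibilities. A nondeterministic circuit *refutes random $t$-SAT with $m$ clauses* if it accepts at least half of the $m$-clause formulas and accepts no satisfiable one. Such a circuit also handles any larger number of clauses, by ignoring the extra ones.

**Assumption 3.** *For every $\gamma\in(0,1)$ there is a $t\ge3$ such that, for all large $N$, no nondeterministic circuit of size $2^{N^{1-\gamma}}$ refutes random $t$-SAT with $\lceil N^{1/\gamma}\rceil$ clauses.*

This strengthens the random SAT assumptions of [14, 10] to subexponential size, and to nondeterministic circuits as in Rudich [15]. The polynomial-size witnesses of [16, 17] need more than $N^{(t-1)/2}$ clauses. Sum-of-squares refutations of $N^c$ clauses need degree $N^{1-O(c/t)}$ [18]. Our result for polynomial time needs only the polynomial-size version of the assumption.

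The next theorem is the set lower bound protocol of Goldwasser and Sipser, with its error reduced and its coins fixed.

**Theorem 4 ([19]).** *Given a nondeterministic circuit of size $S$ on inputs $(x,y)$, let $\#(x)$ be the number of $y$ for which it accepts. There is a nondeterministic circuit of size $S^{O(1)}$ that, given $x$ and an integer $1\le a\le2^{|y|}$, accepts if $\#(x)\ge a$ and rejects if $\#(x)\le a/2$.*

Information is measured in nats. The *overlap* of two distributions is $\mathrm{ov}(P,Q)=\sum_\sigma\min(P(\sigma),Q(\sigma))$. It is at most the sum of the two error probabilities of any test between $P$ and $Q$. The Bretagnolle–Huber inequality [20, Lemma 2.6] states that
$$\mathrm{ov}(P,Q)\ge\tfrac12e^{-\mathrm{KL}(Q\|P)}.\tag{3}$$
We also use a classical strong data processing inequality [21].

**Lemma 5.** *Let $W$ be uniform on $\{0,1\}^m$ and let $\Sigma$ be jointly distributed with $W$. Obtain $Y$ by flipping each bit of $W$ with probability $(1-\rho)/2$, independently of everything else. Then $I(Y;\Sigma)\le\rho^2I(W;\Sigma)$.*

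*Proof.* A bit with mean $(1+v)/2$ has divergence $\psi(v)=\sum_{j\ge1}v^{2j}/(2j(2j-1))$ from a fair bit, and $\psi(\rho v)\le\rho^2\psi(v)$. Given $(\Sigma,W_{<i})$, the bias of $Y_i$ is $\rho$ times that of $W_i$. By the chain rule and data processing,
$$I(Y;\Sigma)=\sum_iI(Y_i;\Sigma,Y_{<i})\le\sum_iI(Y_i;\Sigma,W_{<i})\le\rho^2\sum_iI(W_i;\Sigma,W_{<i})=\rho^2I(W;\Sigma).\qquad∎$$

## 3 Upper Bound for Validated Sampling

Running time in this section counts arithmetic operations and evaluations of $\ell$ and its derivative.

**Theorem 6.** *There is an absolute constant $c_1$ with the following property. Let $M\ge1$ be an integer, let $\epsilon,\delta\in(0,1/2)$, and let*
$$q\ge\max\Big\{q_0,\ \frac{c_1kL}{\epsilon^2M^\theta}\Big\}.$$
*There is an algorithm with running time $(n+d)^{O(M)}\,\mathrm{poly}(q,1/\epsilon,L)$ that outputs an $\epsilon$-coreset of at most $q$ points with probability at least $1-\delta$. If $M^\theta\ge c_1k/\epsilon^2$, then $q\ge q_0$ suffices.*

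Taking $M$ proportional to $T/\log(n+d)$ gives the size $q_0+\tilde O(q^*)$ in time $2^T\mathrm{poly}(n,d,1/\epsilon,L)$.

We first build the list of hypotheses. Let $\eta=1/M$ if $r$ is the 1-norm, and $\eta=1/\sqrt M$ otherwise. Let $B_{\max}$ be the least power of two that is at least $16k/\epsilon$.

**Lemma 7.** *In time $(n+d)^{O(M)}\mathrm{poly}(1/\epsilon)$ one can compute a list of hypotheses in which every $\beta$ with $\|\beta\|\le B_{\max}$ has a partner $\beta'$ satisfying*
$$f(\beta')\le2f(\beta)\qquad\text{and}\qquad\max_i|(\beta-\beta')\cdot x_i|\le3\eta B(\beta).$$

*Proof.* Write $|w|_X=\max_i|w\cdot x_i|$. Let $\mathcal V$ be the set of sums of at most $2M$ terms of the form $\pm\eta x_i$ or $\pm\eta e_j$, where the $e_j$ are the coordinate vectors. We claim that whenever $\|\beta\|\le1$, some $v\in\mathcal V$ has $|\beta-v|_X\le\eta$.

Suppose that $\|w\|_2^2\le M\eta^2$. If $|w\cdot x_i|>\eta$, then subtracting one of $\pm\eta x_i$ from $w$ lowers $\|w\|_2^2$ by more than $\eta^2$. After at most $M$ such steps we have $|w|_X\le\eta$. For the 2-norm, start from $w=\beta$. For the 1-norm, first round each coordinate of $\beta$ toward zero to a multiple of $\eta$. The rounded vector is a sum of at most $M$ terms $\pm\eta e_j$, and the remainder has $\|w\|_2^2\le\|w\|_\infty\|w\|_1\le\eta=M\eta^2$. This proves the claim.

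For every $v\in\mathcal V$ and every power of two $1\le B\le B_{\max}$, minimize
$$\Phi(\beta)=f(\beta)+\frac{4B}{\eta}\max\big(0,\ |\beta-Bv|_X-\eta B\big)$$
over $\|\beta\|\le B$ to additive error $1/(4k)$, and put the result in the list. The function $\Phi$ is convex, and its Lipschitz constant and the radius $B$ are polynomial in $n,d,M,1/\epsilon$. So projected subgradient descent does this in polynomial time.

Given $\beta$, take $B=B(\beta)$ and $v$ with $|\beta-Bv|_X\le\eta B$. Let $\beta'$ be the corresponding member of the list. By Observation 1 and the bound $f(\beta)\le3B^2$,
$$\Phi(\beta')\le f(\beta)+\frac1{4k}\le\min\{2f(\beta),\,4B^2\}.$$
Hence $f(\beta')\le2f(\beta)$ and $|\beta'-Bv|_X\le2\eta B$. ∎

Fix a partner for each $\beta$, and define
$$\Delta=3\eta B(\beta),\qquad h_\beta(i)=\frac{\ell_i(\beta)-\ell_i(\beta')}{f(\beta)} .$$
The function $h_\beta$ is the part of the loss that validation does not see. Logistic regression with $r=\|\cdot\|_2^2$ needs separate treatment, and we call it the *ridge logistic case*. In that case we call $\beta$ *close* if $\Delta\le\epsilon/32$. In the other five cases no hypothesis is called close.

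**Lemma 8.** *If $\beta$ is not close, then $Eh_\beta^2\le108k/M^\theta$ and $|h_\beta|\le1152k/(\epsilon M^\theta)$.*

*Proof.* Both losses are 1-Lipschitz, so $|h_\beta|\le\Delta/f(\beta)$. Also $E|h_\beta|\le(f(\beta)+f(\beta'))/f(\beta)\le3$. Outside the ridge logistic case we have $\eta=M^{-\theta}$, and Observation 1 gives
$$|h_\beta|\le12k/M^\theta,\qquad Eh_\beta^2\le36k/M^\theta.\tag{4}$$

In the ridge logistic case $\theta=1$, and Observation 1 gives
$$\Delta^2/f(\beta)\le36k/M.\tag{5}$$
Since $\Delta>\epsilon/32$, the bound on $|h_\beta|$ follows. The derivative $\ell'=1-e^{-\ell}$ is increasing and is at most $\min(1,\ell)$, so $(\ell')^2\le\ell$. By the mean value theorem,
$$(\ell_i(\beta)-\ell_i(\beta'))^2\le\Delta^2\big(\ell_i(\beta)+\ell_i(\beta')\big).$$
Thus $Eh_\beta^2\le3\Delta^2/f(\beta)\le108k/M$. ∎

*Proof of Theorem 6.* The algorithm draws up to $\lceil\log_2(2/\delta)\rceil$ uniform samples of size $q$. It accepts and outputs the first one that has $H(\beta')\le\epsilon/8$ for every $\beta'$ in the list. By Markov's inequality, each sample passes this test with probability at least $3/4$.

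Consider one sample. For $\|\beta\|\le B_{\max}$ put $Z_\beta=|\hat Eh_\beta-Eh_\beta|$. Since $f(\beta')\le2f(\beta)$,
$$H(\beta)\le2H(\beta')+Z_\beta\qquad\text{and}\qquad Z_\beta\le H(\beta)+2H(\beta').\tag{6}$$
Let $Z$ be the supremum of $Z_\beta$ over the $\beta$ that are not close. The second inequality in (6) gives $\mathbb EZ\le3\epsilon/32$. Apply Theorem 2 with $x=\ln(4/\delta)$ and the bounds of Lemma 8. If $c_1$ is large enough, then $Z\le\epsilon/2$ with probability at least $1-\delta/4$.

We show that a sample that passes the test and has $Z\le\epsilon/2$ is an $\epsilon$-coreset. If $\beta$ is close, then $\ell'\le\ell$ gives
$$|\ell_i(\beta)-\ell_i(\beta')|\le(e^\Delta-1)\ell_i(\beta')\le2\Delta\,\ell_i(\beta').$$
Passing the test implies $\hat E\ell_i(\beta')\le2f(\beta')\le4f(\beta)$, so $Z_\beta\le12\Delta\le\epsilon/2$. The first inequality in (6) now gives $H(\beta)\le3\epsilon/4$ whenever $\|\beta\|\le B_{\max}$.

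Every other hypothesis has the form $\alpha\beta$ with $\alpha>1$ and $\|\beta\|=B_{\max}$, so that $f(\beta)\ge16/\epsilon$. Both losses satisfy $0\le\ell(z)-\max(z,0)\le1$, and hence $|\ell(\alpha z)-\alpha\ell(z)|\le\alpha$. Also $r(\alpha\beta)\ge\alpha r(\beta)$. Therefore
$$H(\alpha\beta)\le\frac{\frac34\epsilon f(\beta)+2}{f(\beta)-1}\le\frac{7/8}{15/16}\,\epsilon<\epsilon .$$

The expected number of samples drawn is at most $4/3$. So the algorithm accepts a bad sample with probability at most $\delta/3$, and it accepts no sample with probability at most $\delta/2$.

Finally, suppose that $M^\theta\ge c_1k/\epsilon^2$. It is enough to show that every sample that passes has $Z_\beta\le\epsilon/2$ for all $\|\beta\|\le B_{\max}$. Outside the ridge logistic case this follows from (4). In the ridge logistic case $\sqrt\ell$ is $\frac12$-Lipschitz, so
$$|\ell_i(\beta)-\ell_i(\beta')|\le\Delta\sqrt{\ell_i(\beta')}+\Delta^2/4 .$$
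By Jensen's inequality, both $E|h_\beta|$ and $\hat E|h_\beta|$ are at most $2\Delta/\sqrt{f(\beta)}+\Delta^2/(4f(\beta))$. By (5) this is at most $\epsilon/4$ when $c_1$ is large. ∎

## 4 General Lower Bound on the Confidence Term

We model an algorithm as a Boolean circuit with random bits, built for fixed $n,d,\lambda,\epsilon,\delta$. It has full access to the input, and it need only handle coordinates in $\{0,\pm1\}$. Its size includes its inputs, and so is at least $nd$. We say that it *achieves size $q$* if on every input, with probability at least $1-\delta$, it outputs an $\epsilon$-coreset of at most $q$ points. Throughout this section $\epsilon\le1/64$ and $L\ge8$.

**Theorem 9.** *Suppose that Assumption 3 holds. Fix $\gamma\in(0,1)$, let $n$ be sufficiently large, and put $G=(TL/\epsilon^2)^\gamma$. Suppose that $q^*\le n$, $d\ge3TG$ and $(2TG)^\theta\le k/\ln^5n$. If a circuit of size at most $2^T$ achieves size $q$, then*
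$$q\ge\frac{q^*}{2G\ln^7n}.$$

This follows from a reduction that needs no assumption.

**Theorem 10.** *Fix $t\ge3$ and let $n$ be sufficiently large. Let $N\ge t$ be an integer with*
$$N^\theta\le\frac{k}{\ln^5n},\qquad d\ge N+\log_2n+2,\qquad q_N:=\frac{kL}{\epsilon^2N^\theta}\le n .$$
*Suppose that a circuit of size $S$ achieves size $q\le q_N/\ln^7n$. Then a nondeterministic circuit of size $S^{O(1)}$ refutes random $t$-SAT with $N$ variables and $m=\lceil4^tL/\epsilon^2\rceil$ clauses.*

*Proof of Theorem 9.* Take $t$ from Assumption 3 with parameter $\gamma/3$, and put $N=\lceil TG\rceil$. Since $T\ge\log_2n$, the three conditions of Theorem 10 hold, and $q_N\ge q^*/(2G)$. If $q$ were smaller than claimed, we would obtain a refuting circuit of size $2^{O(T)}$. For large $n$ we have $m\le N^{3/\gamma}$ and $N^{1-\gamma/3}\ge T^{1+\gamma/3}$, so this contradicts the assumption. ∎

**Corollary 11.** *Suppose only that for every $c$ there is a $t\ge3$ such that no polynomial-size family of nondeterministic circuits refutes random $t$-SAT with $N^c$ clauses. Fix $\kappa\in(0,1)$ and $0<\gamma<1-\kappa$. Let $\lambda=n^\kappa$ and $d=\lceil2n^\gamma\rceil$, and let $\epsilon$ and $\delta$ depend on $n$ with $L\le\epsilon^2\lambda$. Then no polynomial-time algorithm achieves size $kL/(\epsilon^2n^{2\gamma})$ for all large $n$.*

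*Proof.* Take $t$ for $c=\lceil1/\gamma\rceil$, and apply Theorem 10 with $N=\lceil n^\gamma\rceil$. Every large $N$ arises in this way, $m\le n\le N^c$, and $S$ is polynomial in $N$. ∎

In this setting the whole of (1) is therefore optimal for polynomial time, up to a factor $\tilde O(n^{3\gamma})$. The condition $L\le\epsilon^2\lambda$ says only that the confidence term is at most $n$.

To prove Theorem 10, we plant a formula in a random instance at two slightly different rates, and compare the two distributions of the algorithm's output. If the formula is satisfiable, accuracy forces their overlap to be $O(\delta)$. If the formula is random, a short output forces their overlap to be $\Omega(\sqrt\delta)$. Both numbers may be tiny, but a nondeterministic circuit can certify the larger one.

### 4.1 The Instance

Constants in $O(\cdot)$ may depend on $t$. Let $\rho$ be the power of two in $[32\epsilon,64\epsilon)$, and put
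$$K=\Big\lceil\frac{k}{N^\theta\ln^5n}\Big\rceil,\qquad p=\Big\lfloor\frac n{Km}\Big\rfloor,\qquad\mu=2^{-t-1}m,\qquad b=\lceil\log_2n\rceil .$$
We have $Km=O(q_N/\ln^5n)\le n$, and so $p\ge n/(2Km)$.

Encode a clause by the vector $c\in\{0,\pm1\}^N$ that lists the falsifying values of its $t$ variables. An assignment $z\in\{\pm1\}^N$ has $z\cdot c=t$ if it falsifies the clause, and $z\cdot c\le t-2$ otherwise. Fix distinct tags $\tau_1,\dots,\tau_K\in\{\pm1\}^b$.

An instance has $K$ groups of $m$ slots, and each slot holds a clause. A slot of group $j$ that holds $c$ contributes $p$ copies of the point $(c,\tau_j,1)$. The remaining points are $(0,0,1)$. Unused coordinates are zero. All labels are $-1$, so the loss of a point $x$ is $\ell(\beta\cdot x)$. Every such instance has $R=\sqrt{t+b+1}$.

**Lemma 12.** *For every assignment $z$ and group $j$ there are a hypothesis $\beta$ and numbers $\nu>0$ and $0\le w\le\mu/2$ such that every instance satisfies*
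$$V+w\le\frac{F(\beta)}{\nu p}\le V+w+1,$$
*where $V$ is the number of slots of group $j$ whose clause $z$ falsifies.*

*Proof.* Let $\bar z=(z,\tau_j,1-t-b)$. Then $\bar z\cdot x=1$ for the $pV$ points that come from these slots, and $\bar z\cdot x\le-1$ for all other points. Also $\|\bar z\|_1=O(N\ln n)$ and $\|\bar z\|_2=O(\sqrt N\ln n)$.

For logistic regression, take $\beta=(\ln n)\bar z$ and $\nu=\ell(\ln n)\ge\ln n$. The $pV$ points have loss $\nu$, and every other point has loss at most $1/n$. For the 1-norm, the 2-norm and the squared 2-norm, the ratio $r(R\beta)/\nu$ is $O(N\ln^2n)$, $O(\sqrt N\ln^2n)$ and $O(N\ln^4n)$ respectively.

For SVM, take $\nu=N^{-\theta}$ and $\beta=\nu\bar z-(0,0,1)$. Then $1+\beta\cdot x=\nu\,\bar z\cdot x$, so the $pV$ points have loss $\nu$ and the others have loss zero. The norm of $\beta$ that appears in $r$ is $O(\ln n)$, so $r(R\beta)=O(\ln^3n)$.

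In all six cases $r(R\beta)/\nu=O(N^\theta\ln^4n)$. Hence, for large $n$,
$$w:=\frac{\lambda\,r(R\beta)}{\nu p}=O\Big(\frac{Km\,N^\theta\ln^4n}{k}\Big)=O\Big(\frac m{\ln n}\Big)\le\frac\mu2.\qquad∎$$

We next turn the algorithm's output into a short string. Taking $\beta=0$ shows that the weights of a coreset sum to at most $2n$. Rounding each weight down to a multiple of $1/n$ changes the weighted objective by at most $F(\beta)/n$. This is at most $\epsilon F(\beta)$, because $L/\epsilon^2\le q_N\le n$. Since $N\le n^2$, a point and its rounded weight can be written in $O(\log n)$ bits.

We pad this description to a fixed length $s=O(q\log n)$, and use a default string if the output has too many points or too much weight. Call the result the *summary*. It has two properties.

- **(a)** For large $n$, its length satisfies $s=O(q_N/\ln^6n)\le KL/(4\rho^2)$.
- **(b)** It determines an estimate $\tilde F$. For every instance and every $\beta$, with probability at least $1-e^{-L}$, we have $|\tilde F(\beta)-F(\beta)|\le2\epsilon F(\beta)$.

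The rest of the proof uses only (a), (b), and the size of the circuit that computes the summary. So the lower bounds of this section also hold for the number of bits in any summary satisfying (b), however expensive it is to decode.

Let $\phi=(\phi_1,\dots,\phi_m)$ be a formula, and fix a group $j$. To *plant $\phi$ at rate $\pi$*, put $\phi_i$ in slot $i$ of group $j$ with probability $\pi$, independently for each $i$. Then fill all the empty slots of all groups with independent uniform clauses. Let $P_\phi$ and $Q_\phi$ be the distributions of the summary when $\phi$ is planted at rates $1/2$ and $(1+\rho)/2$ respectively.

### 4.2 Satisfiable Formulas

**Lemma 13.** *For every group $j$, if $\phi$ is satisfiable then $\mathrm{ov}(P_\phi,Q_\phi)\le6e^{-L}$.*

*Proof.* Let $z$ satisfy $\phi$, and take $\beta,\nu,w,V$ from Lemma 12. Only unplanted clauses can be falsified by $z$. So $V$ is binomial with $m$ trials, and its mean is $\mu$ at the first rate and $(1-\rho)\mu$ at the second. At either rate, Hoeffding's inequality gives
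$$\Pr\big[|V-\mathbb EV|>\rho\mu/8\big]\le2\exp(-\rho^2m/2^{2t+7})\le2e^{-L}.$$

Suppose that $|V-\mathbb EV|\le\rho\mu/8$ and that the estimate in (b) is accurate at $\beta$. Since $\rho\mu\ge8$, Lemma 12 gives $F(\beta)/(\nu p)\le2\mu$. Therefore
$$\Big|\frac{\tilde F(\beta)}{\nu p}-w-\mathbb EV\Big|\le4\epsilon\mu+1+\frac{\rho\mu}8\le\frac{3\rho\mu}8 .$$
The two values of $\mathbb EV$ differ by $\rho\mu$. So comparing $\tilde F(\beta)/(\nu p)-w$ with their midpoint is a test between $P_\phi$ and $Q_\phi$, and each of its error probabilities is at most $3e^{-L}$. ∎

### 4.3 Random Formulas

**Lemma 14.** *There is a group $j$ for which at least half of all formulas $\phi$ have $\mathrm{ov}(P_\phi,Q_\phi)\ge\frac12e^{-L/2}$.*

*Proof.* For every slot $(j,i)$, draw two uniform clauses $A_{j,i,0},A_{j,i,1}$ and a uniform bit $W_{j,i}$, all independently. Put $A_{j,i,W_{j,i}}$ in the slot, and let $\Sigma$ be the summary of the resulting instance. The vectors $W_1,\dots,W_K$ are independent given $A$, so
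$$\sum_jI(W_j;\Sigma\mid A)\le I(W;\Sigma\mid A)\le s .$$
Fix $j$ with $I(W_j;\Sigma\mid A)\le s/K$. Obtain $Y$ from $W_j$ by flipping each bit independently with probability $(1-\rho)/2$. Applying Lemma 5 for each value of $A$, and then (a), we get
$$I(Y;\Sigma\mid A)\le\rho^2s/K\le L/4 .$$

Define $\phi_i=A_{j,i,Y_i}$. Then $\phi$ is a uniformly random formula, and given $(\phi,Y)$ the other clauses of $A$ are independent and uniform. Let $Q_{A,Y}$ be the law of $\Sigma$ given $(A,Y)$, and let $P_A$ be its law given $A$.

Under $Q_{A,Y}$, slot $(j,i)$ holds $\phi_i$ with probability $(1+\rho)/2$, and otherwise holds the other clause of its pair. Under $P_A$ this probability is $1/2$. Under both, the slots of the other groups choose from their pairs with fair coins. So averaging over $(A,Y)$ given $\phi$ turns $Q_{A,Y}$ into $Q_\phi$ and $P_A$ into $P_\phi$. By the joint convexity of divergence,
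$$\mathbb E\,\mathrm{KL}(Q_\phi\|P_\phi)\le\mathbb E\,\mathrm{KL}(Q_{A,Y}\|P_A)=I(Y;\Sigma\mid A)\le L/4 .$$
By Markov's inequality, at least half of all formulas have $\mathrm{KL}(Q_\phi\|P_\phi)\le L/2$. The lemma follows from (3). ∎

### 4.4 Proof of Theorem 10

Fix the group $j$ of Lemma 14. Let $\Omega$ be the set of tuples consisting of $Km$ clauses, $m\log_2(2/\rho)$ bits for the planting decisions, and the algorithm's random bits. Both $P_\phi$ and $Q_\phi$ are images of the uniform distribution on $\Omega$. Circuits of size $S^{O(1)}$ recognize $\Omega$ and, given $\phi$, compute the two maps.

For a string $\sigma$, let
$$g(\sigma)=|\Omega|\min(P_\phi(\sigma),Q_\phi(\sigma)),$$
which is the smaller of its two numbers of preimages. Apply Theorem 4 to each map and take the conjunction. This gives a nondeterministic circuit on triples $(\phi,\sigma,a)$, with $1\le a\le|\Omega|$, that accepts if $a\le g(\sigma)$ and rejects if $a\ge2g(\sigma)$. The number $\#(\phi)$ of pairs $(\sigma,a)$ that it accepts therefore satisfies
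$$|\Omega|\,\mathrm{ov}(P_\phi,Q_\phi)\le\#(\phi)\le2|\Omega|\,\mathrm{ov}(P_\phi,Q_\phi).$$

Apply Theorem 4 once more, to this circuit, with the threshold $a^*=\lceil\frac12e^{-L/2}|\Omega|\rceil$. The result is a nondeterministic circuit of size $S^{O(1)}$ whose input is $\phi$. By Lemma 14, at least half of all formulas have $\#(\phi)\ge a^*$, and they are accepted. If $\phi$ is satisfiable, then Lemma 13 and $e^{L/2}\ge e^4>48$ give
$$\#(\phi)\le12e^{-L}|\Omega|\le\tfrac14e^{-L/2}|\Omega|\le a^*/2,$$
so $\phi$ is rejected. Hence the circuit refutes random $t$-SAT with $m$ clauses. ∎

## References

[1] R. Curtin, S. Im, B. Moseley, K. Pruhs, A. Samadian. On coresets for regularized loss minimization. arXiv:1905.10845, 2019.

[2] T. Mai, C. Musco, A. B. Rao. Coresets for classification – simplified and strengthened. NeurIPS, 2021.

[3] M. Alishahi, J. M. Phillips. No dimensional sampling coresets for classification. ICML, 2024.

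[4] M. Alishahi, A. Munteanu, S. Omlor, J. M. Phillips. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.

[5] T. S. Jayram, D. P. Woodruff. Optimal bounds for Johnson–Lindenstrauss transforms and streaming problems with sub-constant error. SODA, 2011.

[6] R. Ilango, J. Li, R. Williams. Indistinguishability obfuscation, range avoidance, and bounded arithmetic. STOC, 2023.

[7] Y. Chen, J. Li. Hardness of range avoidance and remote point for restricted circuits via cryptography. STOC, 2024.

[8] X. Li, H. Ren, Y. Zhong. Many proof complexity generators inside one demi-bits generator. arXiv:2609.23228, 2026.

[9] A. Drucker. New limits to classical and quantum instance compression. SIAM J. Comput., 2015.

[10] A. Daniely, S. Shalev-Shwartz. Complexity theoretic limitations on learning DNF's. COLT, 2016.

[11] T. Zhang. Covering number bounds of certain regularized linear function classes. JMLR, 2002.

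[12] M. Talagrand. New concentration inequalities in product spaces. Invent. Math., 1996.

[13] P. Massart. About the constants in Talagrand's concentration inequalities for empirical processes. Ann. Probab., 2000.

[14] U. Feige. Relations between average case complexity and approximation complexity. STOC, 2002.

[15] S. Rudich. Super-bits, demi-bits, and NP/qpoly-natural proofs. RANDOM, 1997.

[16] U. Feige, J. H. Kim, E. Ofek. Witnesses for non-satisfiability of dense random 3CNF formulas. FOCS, 2006.

[17] V. Guruswami, P. K. Kothari, P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. STOC, 2022.

[18] P. K. Kothari, R. Mori, R. O'Donnell, D. Witmer. Sum of squares lower bounds for refuting any CSP. STOC, 2017.

[19] S. Goldwasser, M. Sipser. Private coins versus public coins in interactive proof systems. STOC, 1986.

[20] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

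[21] R. Ahlswede, P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. Ann. Probab., 1976.
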